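# Beyond the Markov blanket: what positive-unlabelled data determine about a faithful Bayesian network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sechidis and Brown showed that the Markov blanket of a binary target can be found from positive-unlabelled data by treating every unlabelled example as negative. They proposed extending this method to whole Bayesian networks. We determine how far the extension can go for strictly positive, faithful, categorical networks with one partially labelled node, whose positives are labelled completely at random at an unknown rate. If two children of the target inherit incomparable sets of spouses, a case we call *crossed*, the data determine both the class prior and the Markov equivalence class. In every other network they fit infinitely many priors and, unless the target is removable, a second equivalence class. We characterise the edges at the target whose direction is determined, and construct data on $d$ features that fit $2^{d-3}$ classes with the same skeleton. Finally, no constant sample-size correction suffices even for crossed targets. Take a fixed number $d\ge6$ of binary features, a positive labelling rate of at least $1/4$, a small fixed lower bound on cell probabilities, and dependences of conditional mutual information at least $\delta$. Then the blanket needs $O(1/\delta)$ examples, while the equivalence class needs $\Theta(1/\delta^2)$.

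**Keywords:** Markov blanket; Structure learning; Positive unlabelled; Semi supervised; Identifiability; Lower bounds

## 1 Introduction

A Markov blanket is both a set of features for prediction and a first step towards the structure of a Bayesian network. Sechidis and Brown [14] showed that the first use survives when only some positive examples are labelled. The indicator of being labelled is a valid *surrogate* for the target $Y$ in every test of $X\perp Y\mid\mathbf Z$. They compensate for the lost power with a correction factor computed from the class prior, and leave the second use, structure learning, as future work.

Structure learning also needs tests that *condition on* $Y$, and their theorem does not cover these. We find exactly when the surrogate can be used there, when the data can supply the missing prior, and when faithfulness leaves the graph undetermined whatever the algorithm.

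After the background (Sections 2 and 3), Section 4 classifies all networks under *positive-unlabelled* data. Section 5 gives tight sample sizes for fixed binary networks, including *semi-supervised* data. Section 6 shows how little approximate prior knowledge can achieve. The longer proofs are in Appendix A.

The toy networks of Figure 1 show the three possibilities.

| | Network | What positive-unlabelled data determine |
|---|---|---|
| (a) | $X_1\to Y\leftarrow X_2$ | Not the prior, even if the graph is given |
| (b) | $X_1\to Y\leftarrow X_2$ and $Y\to X_3$ | The prior if the graph is given, but neither on its own |
| (c) | $X_1\to X_2\leftarrow Y\to X_3\leftarrow X_4$ | Both the prior and the graph |

*Fig. 1: Three toy networks. The blanket is identified in all of them.*

Network (b) is the standard pattern for certifying a causal effect from observational data [10]. With only positive labels, every faithful distribution on (b) is indistinguishable from a faithful network in which $X_3$ is a *cause* of $Y$. In (c) there is no rival, even among networks with arbitrary graphs and priors.

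## 2 Background: Bayesian networks

The features $\mathbf X=X_1\dots X_d$ are categorical and $Y\in\{y^+,y^-\}$. A *network* is a pair $(G,P)$ of a DAG on $\mathbf X\cup\{Y\}$ and a strictly positive distribution that is *faithful* to it: the conditional independences of $P$ are exactly the d-separations of $G$. We write $\mathrm{pa}$ for parents, $\mathrm{An}$ for ancestors (including the nodes themselves) and $G\sim G'$ for Markov equivalence. An edge is *compelled* if it has the same direction in all equivalent DAGs.

### 2.1 Separation and equivalence

We use four standard facts.

- **(F1)** $\mathbf Z$ d-separates $\mathbf A$ from $\mathbf B$ if and only if it separates them in the moral graph of the subgraph induced by $\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf Z)$ [9]. Hence adding other nodes of this ancestral set to $\mathbf Z$ preserves a separation.
- **(F2)** Two sets are d-separated if and only if all their pairs are. D-separation satisfies weak union. It is also weakly transitive: if $A\perp B\mid\mathbf Z$ and $A\perp B\mid\mathbf Z,Y$, then $A\perp Y\mid\mathbf Z$ or $B\perp Y\mid\mathbf Z$ [13].
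- **(F3)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures [17]. Reversing a *covered* edge $A\to B$, one with $\mathrm{pa}(B)=\mathrm{pa}(A)\cup\{A\}$, gives an equivalent DAG [3].
- **(F4)** Almost every choice of conditional probability tables for a DAG is faithful to it [11].

### 2.2 Measuring dependence in categorical data

For single nodes $A,B$, let $\Delta_P(A,B\mid\mathbf Z)$ be the largest absolute $2\times2$ minor of the tables $[P(a,b,\mathbf z)]_{a,b}$. It vanishes exactly when $A\perp B\mid\mathbf Z$. If all cells of $P$ are at least $\tau$, then

$$I(A;B\mid\mathbf Z)\asymp\Delta_P(A,B\mid\mathbf Z)^2,\tag{1}$$

with constants depending only on $\tau$ and the alphabets. Indeed, the conditional mutual information is then comparable to the squared distance between $P(a,b,\mathbf z)$ and $P(a,\mathbf z)P(b\mid\mathbf z)$. Each entry of this difference is a sum of minors divided by $P(\mathbf z)$. Conversely, the minors are Lipschitz and vanish on the second table.

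### 2.3 Earlier approaches to the prior and the structure

The class prior is usually identified by assuming that the negative distribution contains no component of the positive one [1]. This fails for strictly positive tables. Hirose, Narahara and Kanamori [8] instead use a *specified* independence within a class, and Lemma 2 below is a discrete form of their idea. They also test such independences. When the prior is unknown, their consistency result assumes that the fitted prior creates no spurious independence. We do not assume that any independence is known, so we have to deal with all the spurious ones.

Dai et al. [5] recover the equivalence class by conditioning on recorded positives only. They add the assumption of *faithful observability*: every dependence given $Y$ must be visible among the positives. We use ordinary faithfulness alone. Our impossibility results for the graph exploit the difference, since they involve dependences confined to the negatives. Conditioning on noisy variables has also been studied in linear models [2, 18].

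On the graphical side, *removable* nodes were introduced by Mokhtarian et al. [12], and Evans [7] characterises the hidden-variable models that are equivalent to DAG models. Our completed graph is in the spirit of arc reversal [15], and Lemma 3 uses a familiar rule for excluding ancestors [4]. To our knowledge, the classification and the bounds below are new.

## 3 Background: Partially labelled data

Write $u(\mathbf x)=P(\mathbf x,y^+)$ and $v(\mathbf x)=P(\mathbf x,y^-)$.

### 3.1 Positive-unlabelled data

Each positive example is labelled with an unknown probability $c\in(0,1]$, independently of its features [6]. The observed law consists of the two tables $u+v$ and $cu$.

**Definition 1 (Explanation).** *An explanation of the observed law is a network $(G',P')$, with a rate $c'\in(0,1]$, that generates this law.*

Every explanation has $P'=P_t$ with $t=c/c'$, where $P_t$ is given by

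$$u_t=tu,\qquad v_t=v+(1-t)u.\tag{2}$$

The law $P_t$ is strictly positive for $0<t<t_{\max}=1+\min_{\mathbf x}v(\mathbf x)/u(\mathbf x)$, and its prior is $t\,p(y^+)$. So the explanations correspond to those $t\in[c,t_{\max})$ for which $P_t$ is faithful to some DAG. The truth is $P_1$, and the joint law of the features and the surrogate is $P_c$.

More generally, we call $P'$ a *relabelling* of $P$ if

$$u'=\lambda u+\mu v,\qquad v'=(1-\lambda)u+(1-\mu)v,\qquad\lambda>\mu.$$

### 3.2 Semi-supervised data

Positives are labelled at an unknown rate $c_+$ and negatives at an unknown rate $c_-$, again independently of the features. This is the class-prior-change scenario of [14]. The observed law consists of $u+v$, $c_+u$ and $c_-v$.

## 4 Structure learning in positive-unlabelled data

We first separate the independences that do not depend on the prior from those that fix it. We then classify the networks.

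### 4.1 Independences with and without the target in the conditioning set

The first lemma is Theorem 1 of [14], stated for relabellings.

**Lemma 1 (Shared independences).** *If $P'$ is a relabelling of $P$ and $Y\notin\mathbf Z$, then $A\perp B\mid\mathbf Z$ holds under $P$ if and only if it holds under $P'$.*

*Proof.* The law of $\mathbf X$ is unchanged. If one of $A,B$ is $Y$, every minor is multiplied by $\lambda-\mu\neq0$. ∎

**Lemma 2 (An independence that fixes the prior).** *Let $P'$ be a relabelling of $P$. Suppose that $A\perp B\mid\mathbf Z,Y$ under both laws and that $A\not\perp B\mid\mathbf Z$. Then $P'=P$.*

*Proof.* Choose a stratum $\mathbf z$, two values of $A$ and two values of $B$ such that the corresponding $2\times2$ tables $U,V$ of $u,v$ have $\det(U+V)\ne0$. Since $\det U=\det V=0$,

$$\det(\lambda U+\mu V)=\lambda\mu\det(U+V).\tag{3}$$

Independence under $P'$ therefore gives $\lambda\mu=(1-\lambda)(1-\mu)=0$. As $\lambda>\mu$, we get $\lambda=1$ and $\mu=0$. ∎

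Lemma 2 is not enough when the graph is unknown. Two priors might each be supported by a different independence, and Section 6 shows that this can happen on an exponential scale.

### 4.2 Three kinds of target

A *proper spouse* is a feature that shares a child with $Y$ and is not adjacent to $Y$. For a child $C$ of $Y$, let $\sigma(C)$ be the set of proper spouses that $C$ *inherits*. These are the ones that are parents of $C$, or parents of a child of $Y$ that is an ancestor of $C$. If a child $C$ is an ancestor of a child $D$, then $\sigma(C)\subseteq\sigma(D)$.

**Definition 2 (Removable, crossed, intermediate).** *The target is*

- removable *if its children can be ordered as $C_1,\dots,C_r$ so that, with $C_0=Y$, we have $\mathrm{pa}(C_{i-1})\cup\{C_{i-1}\}\subseteq\mathrm{pa}(C_i)$ for all $i\ge1$;*
- crossed *if it has two children $C,D$ such that neither of $\sigma(C),\sigma(D)$ contains the other;*
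- intermediate *otherwise.*

The first condition restates that of [12], and it excludes the second. Networks (a), (b) and (c) of Figure 1 are removable, intermediate and crossed respectively.

For crossed targets, the main step is that any rival graph must share one independence of the kind used in Lemma 2.

**Lemma 3 (A common separator).** *Let $Y$ be crossed in $G$. Let $G'$ be any DAG on the same nodes that agrees with $G$ on all d-separations whose conditioning set omits $Y$. Then there are features $C,D$ and a feature set $\mathbf T$ such that $C\perp D\mid\mathbf T,Y$ in both graphs, while $C\not\perp D\mid\mathbf T$ in $G$.*

For the other targets we construct a rival. If $Y$ is not crossed, sort its children by $|\sigma(C)|$, breaking ties by a topological order. Then $\sigma(C_1)\subseteq\dots\subseteq\sigma(C_r)$, and ancestors come first. The *completion* $G^*$ gives the children the parent sets

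$$\mathrm{pa}^*(C_i)=\mathrm{pa}(Y)\cup\{Y,C_1,\dots,C_{i-1}\}\cup\sigma(C_i),$$

and leaves all other parent sets unchanged. It contains $G$, has the same edges at $Y$, and makes $Y$ removable. It equals $G$ exactly when $Y$ is already removable.

**Lemma 4 (The completion).** *Let $(G,P)$ be a network in which $Y$ is not crossed. Then $G^*$ is a DAG, and $P_t$ is Markov to $G^*$ for all $t\in(0,t_{\max})$. A statement $A\perp B\mid\mathbf Z$ that is not a d-separation of $G^*$ holds under $P_t$ for at most one such $t$, and for none if $Y\notin\mathbf Z$.*

**Theorem 1 (What positive-unlabelled data determine).** *Let $(G,P)$ be any network and let $c\in(0,1]$.*

1. *If $Y$ is crossed, every explanation has $P'=P$, $c'=c$ and $G'\sim G$.*
2. *If $Y$ is removable, $(G,P_t)$ is an explanation for all but finitely many $t\in[c,t_{\max})$.*
3. *If $Y$ is intermediate, $(G^*,P_t)$ is an explanation for all but finitely many $t\in[c,t_{\max})$, and $G^*\not\sim G$. However, $P_t$ is Markov to $G$ only for $t=1$.*

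*Thus the prior is identified if and only if $Y$ is crossed. When the graph is given, the prior is identified if and only if $Y$ is not removable.*

*Proof.* In case 1, Lemma 1 and faithfulness show that the graph of any explanation satisfies the hypothesis of Lemma 3. Lemma 2 then gives $P'=P$, and the rest follows.

In cases 2 and 3, Lemma 4 shows that $P_t$ is faithful to $G^*$ for all but finitely many $t$. In case 3, $G^*$ has more edges than $G$, so some d-separation of $G$ fails in $G^*$. That statement holds at $t=1$, and by Lemma 4 at no other $t$. ∎

The theorem holds for every faithful distribution, with no exceptional set of parameters. It also settles how far the surrogate itself can be used.

**Corollary 1 (Conditioning on the surrogate).** *If $Y$ is removable, replacing $Y$ by the surrogate gives a law faithful to $G$ for all but finitely many $c$. Otherwise, for every $c<1$, the replacement violates a d-separation of $G$.*

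*Proof.* The law in question is $P_c$. Use Lemma 4 if $Y$ is not crossed. If it is, use Lemma 2 and Lemma 3 with $G'=G$. ∎

Case 1 does not need the recorded positives to be correct. Suppose that labels are flipped independently of the features, at two unknown class-dependent rates whose sum is below one. Any two laws compatible with the data are then relabellings of each other. So the same proof identifies $P$ whenever $Y$ is crossed.

### 4.3 Causes and effects of the target

When the network is not identified, we can still say exactly which edges at $Y$ keep their direction.

**Theorem 2 (Edges at the target).** *Suppose that $Y$ is not crossed in the network $(G,P)$. All explanations give $Y$ the same neighbours, and:*

1. *a parent $A$ of $Y$ is a parent in every explanation if and only if $A\to Y$ is compelled in $G$;*
2. *a child $C$ of $Y$ is a child in every explanation if and only if $\sigma(C)\neq\emptyset$.*

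So the missing labels lose none of the direct causes that supervised data can certify. They lose every direct effect that inherits no proper spouse, such as $X_3$ in Figure 1(b).

## 5 Sample size in positive-unlabelled and semi-supervised data

The correction factors of [14] do not depend on the effect size, and for the blanket it is enough that one class be well labelled. We now show that both properties fail for structure learning.

A network is *$\delta$-faithful* if $I(A;B\mid\mathbf Z)\ge\delta$ whenever the nodes $A,B$ are d-connected given $\mathbf Z$.

**Theorem 3 (Sample size for structure learning).** *Fix $d\ge6$ binary features and a sufficiently small $\tau>0$. Let $\nu\in[0,1/2]$ and let $\delta$ be sufficiently small. Consider $\delta$-faithful networks with all cells at least $\tau$, labelled at unknown rates $c_+\in[1/4,1]$ and $c_-\in[\nu,2\nu]$. The worst-case number of examples needed to succeed with probability $2/3$ is:*

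1. *$O(1/\delta)$ for the Markov blanket, and also for the equivalence class if $p(y^+)$ is given exactly;*
2. *$\Theta\big(1/(\nu\delta)\big)$ for the equivalence class, which is infinite when $\nu=0$;*
3. *$\Theta\big(1/(\delta(\nu+\delta))\big)$ for the equivalence class when $Y$ is promised to be crossed.*

*The learner knows $\tau,\delta,\nu$. The constants depend only on $d$ and $\tau$.*

Supervised data need $O(1/\delta)$ examples. With positive-unlabelled data, even a crossed target needs the square of this number, and part 1 shows that the unknown prior is responsible. For unrestricted targets, order $1/\delta$ labelled negatives are necessary, however small their share of the data.

## 6 Exploring approximate prior knowledge — How many networks can remain

To choose between their two surrogates, Sechidis and Brown need to know only on which side of a threshold the prior lies. For structure learning, an arbitrarily short interval can leave exponentially many answers.

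**Theorem 4 (Exponentially many explanations).** *Let $k\ge1$ and let $\mathcal I\subseteq(0,1)$ be a non-empty open interval. There is a positive-unlabelled law on binary features $A,B,W_1,\dots,W_k$ and a ternary feature $R$ that has explanations $(G_J,P^J)$, one for each $J\subseteq\{1,\dots,k\}$, such that:*

1. *all their priors lie in $\mathcal I$ and all the $G_J$ have the same skeleton;*
2. *the edge $Y\to W_i$ is compelled in $G_J$ exactly when $i\notin J$.*

*Conversely, the explanations of any positive-unlabelled law on $d\ge2$ features fall into at most $1+\binom d2 2^{d-2}$ equivalence classes.*

With $d=k+3$ the construction gives $2^{d-3}$ classes, so the upper bound is attained up to a factor $O(d^2)$. Every subset of the $W_i$ is the set of certified effects under some prior in $\mathcal I$. Counting edges cannot choose among these graphs.

## 7 Conclusions and future work

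For one partially labelled node in a faithful categorical network, the graph decides how far the surrogate method extends. For removable targets the surrogate serves in every test, outside finitely many labelling rates, but the prior is lost. For intermediate targets, faithfulness determines neither the prior nor the equivalence class. For crossed targets it determines both, at a quadratic worst-case cost in the setting of Theorem 3.

Two questions remain open. One is the classification when several nodes are partially labelled. The other is the dependence of the sample size on $d$ in sparse networks, which Theorem 3 does not address.

## A Proofs

### A.1 Proof of Lemma 3

**A minimal pair.** Among pairs of children of $Y$ with incomparable $\sigma$, choose $C,D$ so that $\mathcal A=\mathrm{An}_G(\{C,D\})$ is as small as possible. Take $E\in\sigma(C)\setminus\sigma(D)$ and $F\in\sigma(D)\setminus\sigma(C)$. Neither of $C,D$ is an ancestor of the other, so neither has a child in $\mathcal A$.

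Let $C'\in\mathcal A$ be another child of $Y$, say an ancestor of $C$. Then $\sigma(C')\subseteq\sigma(C)$, so $F\notin\sigma(C')$. The pair $C',D$ has a smaller ancestral set, so $\sigma(C')$ and $\sigma(D)$ are comparable. Hence $\sigma(C')\subseteq\sigma(C)\cap\sigma(D)$. The same conclusion holds if $C'$ is an ancestor of $D$.

It follows that $C$ is the only common child of $E$ and $Y$ in $\mathcal A$. Likewise $D$ is the only common child of $F$ and $Y$ in $\mathcal A$.

**Good sets.** Call $\mathbf T\subseteq\mathbf X\setminus\{C,D\}$ *good* if it contains $E,F$ and

$$E\perp\{Y,D\}\mid\mathbf T\setminus\{E\},\qquad F\perp\{Y,C\}\mid\mathbf T\setminus\{F\}.\tag{4}$$

By hypothesis and (F2), this condition is the same in $G$ and $G'$.

The set $\mathcal A\setminus\{Y,C,D\}$ is good. For the first statement, the ancestral set in $G$ is $\mathcal A\setminus\{C\}$. In its moral graph $E$ is adjacent to neither $Y$ nor $D$, and all remaining nodes are conditioned on. The second statement is symmetric.

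**A maximal good set.** Let $\mathbf T$ be a maximal good set, and let $H$ be either $G$ or $G'$. Put

$$\mathcal A_C=\mathrm{An}_H(\mathbf T\cup\{Y,C\}),\qquad\mathcal A_D=\mathrm{An}_H(\mathbf T\cup\{Y,D\}).$$

These are the ancestral sets of the second and first statements in (4), respectively.

We claim that $C\notin\mathcal A_D$. Otherwise (F1) would give $E\perp Y\mid(\mathbf T\setminus\{E\})\cup\{C\}$ in $H$, and therefore in $G$. This contradicts the path $E\to C\leftarrow Y$ in $G$. In the same way $D\notin\mathcal A_C$.

By (F1), the set $(\mathcal A_C\cap\mathcal A_D)\setminus\{Y\}$ is therefore good. It contains $\mathbf T$, so maximality gives $\mathcal A_C\cap\mathcal A_D=\mathbf T\cup\{Y\}$.

Every node of $\mathcal A_C\cup\mathcal A_D$ lies, together with its parents, in one of these two sets. So their intersection separates $C$ from $D$ in the moral graph of their union. Thus $C\perp D\mid\mathbf T,Y$ in $H$, for both choices of $H$. Finally, the path $C\leftarrow Y\to D$ shows that $C\not\perp D\mid\mathbf T$ in $G$. ∎

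### A.2 Proof of Lemma 4

**Step 1: $G^*$ is acyclic.** Let $\mathcal A_i=\mathrm{An}_G(\{Y,C_1,\dots,C_i\})$. List the nodes in blocks $\mathcal A_0,\mathcal A_1\setminus\mathcal A_0,\dots,\mathcal A_r\setminus\mathcal A_{r-1}$, followed by the rest, ordering each block topologically in $G$. Since ancestors were sorted first, $C_i$ belongs to block $i$, and it is the last node of that block. All its new parents lie in $\mathcal A_i\setminus\{C_i\}$. So the list is a topological order of $G^*$.

**Step 2: $G$ and $G^*$ agree on $A\perp B\mid\mathbf Z$ when $Y\notin\mathbf Z$.** Since $G\subseteq G^*$, a separation in $G^*$ is one in $G$. Conversely, suppose the separation holds in $G$, and let $\mathcal A=\mathrm{An}_G(\{A,B\}\cup\mathbf Z)$. If $\mathcal A$ contains no child of $Y$, the two moral graphs coincide.

Otherwise, let $C_k$ be the last child in $\mathcal A$ and put $\mathcal K=\{C_k\}\cup\mathrm{pa}^*(C_k)$. The set $\mathcal K$ contains $C_i$ and $\mathrm{pa}^*(C_i)$ for all $i\le k$. Its members other than $C_1,\dots,C_{k-1}$ lie in $\mathcal A$. Hence the ancestral set in $G^*$ is $\mathcal A\cup\mathcal K$. Each edge of the new moral graph either lies within $\mathcal K$ or belongs to the old moral graph.

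Every node of $\mathcal K\cap\mathcal A$ other than $Y$ is adjacent to $Y$ in the old moral graph, because it is a parent of $Y$, a child of $Y$, or a parent of a child of $Y$ in $\mathcal A$.

Suppose a path from $A$ to $B$ avoids $\mathbf Z$ in the new moral graph. It must meet $\mathcal K$, and its first and last nodes in $\mathcal K$ lie in $\mathcal A$. Joining these two nodes through $Y$ gives a walk in the old moral graph that avoids $\mathbf Z$, a contradiction.

**Step 3: $P_t$ is Markov to $G^*$.** The law $P$ factorises over $G^*$. Let $q_i$ be the product of its conditional tables for $Y,C_1,\dots,C_i$. Since $Y$ is removable in $G^*$, the function $q_i$ depends only on $C_i$ and $\mathrm{pa}^*(C_i)$. Summing it over $C_i$ gives $q_{i-1}$.

No other table involves $Y$, so the transformation (2) acts only on $q_r$. Apply it to each $q_i$ to obtain $q_i'$. These functions have the same two properties, and they are positive because $P_t$ is. Hence

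$$q'_r=q'_0\prod_{i=1}^r\frac{q'_i}{q'_{i-1}},$$

where $q'_0$ is a conditional table for $Y$ given $\mathrm{pa}(Y)$ and each ratio is one for $C_i$ given $\mathrm{pa}^*(C_i)$.

**Step 4: other independences.** If $Y\notin\mathbf Z$, the claim follows from Step 2, Lemma 1 and the faithfulness of $P$.

Now suppose that $A\perp B\mid\mathbf Z',Y$ holds under $P_t$ for two values of $t$. For all corresponding $2\times2$ tables $U,V$ we have $\det U=0$. Therefore $\det(V+(1-t)U)$ is affine in $t$. It has two zeros, so it vanishes identically.

Setting $t=1$ and $t=0$ shows that $A\perp B\mid\mathbf Z',Y$ and $A\perp B\mid\mathbf Z'$ both hold under $P$, and hence in $G$. By weak transitivity we may assume that $A\perp Y\mid\mathbf Z'$ in $G$. Step 2 now gives $A\perp\{B,Y\}\mid\mathbf Z'$ in $G^*$. By weak union, $A\perp B\mid\mathbf Z',Y$ is a d-separation of $G^*$. ∎

### A.3 Proof of Theorem 2

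Let $(G',P')$ be an explanation. The observed law has explanations with different priors, so Theorem 1 shows that $Y$ is not crossed in $G'$. By Lemma 4, all but finitely many $P_t$ are faithful to both $G^*$ and $(G')^*$, so $(G')^*\sim G^*$.

Completion does not change the edges at $Y$, and every DAG equivalent to $G^*$ is the graph of an explanation. Hence the neighbours of $Y$ are the same in all explanations. Moreover, an edge at $Y$ has the same direction in all of them exactly when it is compelled in $G^*$.

*Parents.* If $A\to Y$ is not compelled in $G$, a DAG equivalent to $G$ gives an explanation that reverses it. Conversely, suppose some $H\sim G^*$ contains $Y\to A$. The graphs $G$ and $G^*$ coincide on $\mathcal A=\mathrm{An}_G(Y)$, and no edge of $G$ enters $\mathcal A$ from outside. Reorient the edges of $G$ within $\mathcal A$ as in $H$. The result is acyclic and has the skeleton and v-structures of $G$. So $A\to Y$ is not compelled in $G$.

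*Children.* If $E\in\sigma(C)$, then $E\to C\leftarrow Y$ is a v-structure of $G^*$, so $Y\to C$ is compelled. If $\sigma(C_k)=\emptyset$, then $\sigma(C_i)=\emptyset$ for all $i\le k$. We can then reverse $Y\to C_1,\dots,Y\to C_k$ in turn, and each edge is covered at the moment we reverse it. ∎

### A.4 Proof of Theorem 3

All constants depend only on $d$ and $\tau$. By (1), each d-connected statement has $\Delta\gtrsim\sqrt\delta$. We write $x\ll y$ when $x/y$ is below a sufficiently small constant.

**Upper bounds.** Draw $N$ examples. By Markov's inequality, with probability at least $2/3$ the empirical versions of $u+v$, $c_+u$ and $c_-v$ are within Euclidean distance $3/\sqrt N$, $3/\sqrt N$ and $3\sqrt{2\nu/N}$ of the truth. Output any admissible model $(G',P',c'_+,c'_-)$ that meets these three bounds.

Put $\eta=N^{-1/2}$ and $t=c_+/c'_+\in[1/4,4]$. Then

$$\|P'-P_t\|\lesssim\eta,\tag{5}$$

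where $P_t$ may be a signed table. If $Y\notin\mathbf Z$, the minors of $P_t$ are those of $P$, multiplied by $1$ or by $t$. So when $\eta\ll\sqrt\delta$, the graphs $G$ and $G'$ agree on all such statements. In particular they have the same blanket.

If also $|t-1|\ll\sqrt\delta$, then $\|P'-P\|\ll\sqrt\delta$. All d-separations then agree, and $G'\sim G$. When the prior is given, summing (5) over the positive cells gives $|t-1|\lesssim\eta$. This proves part 1.

If $\nu>0$, put $s=c_-/c'_-\in[1/2,2]$. We have $\|u'-tu\|\lesssim\eta$ and $\|v'-sv\|\lesssim\eta/\sqrt\nu$. So the statements that condition on $Y$ also agree once $\eta/\sqrt\nu\ll\sqrt\delta$. This gives the bound $O(1/(\nu\delta))$.

If $Y$ is crossed and $\eta\ll\sqrt\delta$, apply Lemma 3 to $G$ and $G'$. Choose tables $U,V$ for $C,D$ given $\mathbf T$ with $|\det(U+V)|\gtrsim\sqrt\delta$. The corresponding minor of $v'$ is zero, and by (3) that of $v_t$ is $(1-t)\det(U+V)$. So (5) gives $|1-t|\lesssim\eta/\sqrt\delta$, and $\eta\ll\delta$ suffices. This gives the bound $O(1/\delta^2)$. The smaller of the last two bounds is the upper bound in part 3.

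**Lower bounds.** We use Le Cam's method [16]: two observed laws at $\chi^2$-divergence $\xi$ need $\Omega(1/\xi)$ examples to be told apart. Unused features are isolated fair coins.

*Part 2.* Fix $P$ faithful to $A\leftarrow Y\to B$, and let $t=1-\epsilon$ with $\epsilon$ a large constant multiple of $\sqrt\delta$. By (3), $\Delta_{P_t}(A,B\mid Y)\asymp\epsilon$. The other dependences stay bounded away from zero. So $P_t$ is $\delta$-faithful to the complete graph on $Y,A,B$.

Label $P$ at rates $(1/2,\nu)$ and $P_t$ at rates $(1/(2t),\nu)$. The labelled positive cells agree. The other cells differ by $O(\nu\epsilon)$, and have probability $\gtrsim\nu$. Hence $\xi=O(\nu\delta)$.

*Part 3.* Define $G$ by

$$\mathrm{pa}(A)=\mathrm{pa}(B)=\{Y\},\qquad\mathrm{pa}(C)=\{Y,A,B,E\},\qquad\mathrm{pa}(D)=\{Y,A,B,F\},$$

with $Y,E,F$ as roots. Let $G'$ add the edge $A\to B$ to $G$, and let $G_0$ delete $Y\to D$ from $G$. The target is crossed in $G$ and in $G'$.

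By (F4), fix a positive $P^0$ faithful to $G_0$ such that $q_f=P^0(D=1\mid a,b,f)$ depends on $f$ for every $a,b$. Define $P^\gamma$ by adding $\gamma$ to this conditional probability when $Y=y^+$.

*Claim: for small $\gamma>0$, every statement that is d-connected in $G$ has $\Delta_{P^\gamma}\gtrsim\gamma$.*

For statements that are d-connected in $G_0$, this follows by continuity. The moral graphs for $G$ and $G_0$ differ only when $D$ occurs in the statement, and then only by the edges $Y-D$ and $Y-F$. These edges can be bypassed through $A$ or $B$ unless both are conditioned on. So a statement that is d-connected in $G$ but not in $G_0$ has the following form:

- it conditions on $A$ and $B$, and not on $Y$;
- one endpoint is $L\in\{Y,C,E\}$, with $C$ conditioned on if $L=E$;
- the other endpoint is $M\in\{D,F\}$, with $D$ conditioned on if $M=F$.

Given $Y,A,B$, the pairs $(C,E)$ and $(D,F)$ are independent. So in each stratum the $L\times M$ table is the product of an $L\times Y$ matrix and a $Y\times M$ matrix. The first does not depend on $\gamma$. It is non-singular in some stratum, because it is diagonal if $L=Y$, and otherwise $L$ is d-connected to $Y$ in $G_0$. Up to sign, the second has determinant

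- $\gamma$, if $M=D$ and $F$ is not conditioned on;
- $\gamma P(f)^2$, if $M=D$ and the stratum has $F=f$;
- $\gamma P(F=0)P(F=1)(q_1-q_0)$, if $M=F$ and the stratum has $D=1$.

This proves the claim.

Now put $t=1-\epsilon$. Let $P'$ be the product of the conditional tables of $P^\gamma_t$ along $G'$. The difference $P'-P_t^\gamma$ is a smooth function of $(\gamma,\epsilon)$ near the origin.

It vanishes when $\epsilon=0$, because $P^\gamma$ is Markov to $G'$. It also vanishes when $\gamma=0$. Indeed, the completion of $G_0$ adds only $A\to B$, so Lemma 4 makes $P^0_t$ Markov to $G'$. Therefore

$$\|P'-P^\gamma_t\|=O(\gamma\epsilon).\tag{6}$$

The only statements that are d-connected in $G'$ and not in $G$ are $A\perp B\mid\mathbf Z,Y$ with $\mathbf Z\subseteq\{E,F\}$. This is because $A$ and $B$ are already joined in the moral graph whenever $C$ or $D$ occurs. By (3) and (6), these statements have $\Delta_{P'}\asymp\epsilon$. All other d-connected statements keep $\Delta_{P'}\gtrsim\gamma$ if $\epsilon\ll\gamma$, since $\|P'-P^\gamma\|=O(\epsilon)$.

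Take $\epsilon=K_1\sqrt\delta$ and $\gamma=K_2\sqrt\delta$, with $K_1$ and $K_2/K_1$ large constants. Then $(G,P^\gamma)$ and $(G',P')$ are both $\delta$-faithful, and $G\not\sim G'$.

Label them at rates $(1/2,\nu)$ and $(1/(2t),\nu)$. By (6), the labelled positive cells differ by $O(\gamma\epsilon)$ and the unlabelled cells by $O(\gamma\epsilon+\nu\epsilon)$. These cells have probability bounded below. The labelled negative cells differ by $O(\nu\epsilon)$ and have probability $\gtrsim\nu$. Hence

$$\xi=O(\gamma^2\epsilon^2+\nu\epsilon^2)=O\big(\delta(\delta+\nu)\big).\qquad∎$$

### A.5 Proof of Theorem 4

**Upper bound.** A crossed target gives one class. Otherwise, by Lemma 4, every explanation outside the class of $G^*$ satisfies some statement $A\perp B\mid\mathbf Z,Y$ that holds for only one $t$. There are at most $\binom d2 2^{d-2}$ such statements, and each $t$ gives at most one class.

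**A stratum with $2^k$ special priors.** Let the binary features take values $\pm1$, and fix $\pi\in\mathcal I$. For a small $\zeta>0$, define $\theta_i>0$ by $1-\theta_i^2=e^{-\zeta2^i}$. The numbers $\rho_J=\prod_{i\in J}(1-\theta_i^2)$ are distinct, at most one, and close to one.

Define a law $Q_0$ by

$$Q_0(y^+,a,b,\mathbf w)=2^{-k-2}\pi,$$

$$Q_0(y^-,a,b,\mathbf w)=2^{-k-2}\Big[1-\pi+\epsilon a\prod_i(1+\theta_iw_i)+\epsilon b\prod_i(1-\theta_iw_i)+\frac{\epsilon^2ab}{1-\pi}\Big].$$

The transformation (2) replaces the leading term $1-\pi$ in the bracket by $1-t\pi$. Summing out the $W_i$ with $i\notin J$ restricts both products to $J$.

A table $p_0+p_1a+p_2b+p_3ab$ is singular exactly when $p_0p_3=p_1p_2$. So after the transformation, $A\perp B\mid Y,\mathbf W_J$ holds exactly when

$$1-t\pi=(1-\pi)\rho_J.\tag{7}$$

Call the solution $t_J$. The $t_J$ are distinct, at least one, and close to one. Equation (7) fails at $t=0$, so $A\not\perp B\mid\mathbf W_J$ for every $J$. For small $\epsilon$, the law $Q_0$ and its transforms by all the $t_J$ are strictly positive.

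**Removing all other independences.** Let $R=j$ with probability $\omega_j$, and let the other variables then have law $Q_j$. Under $Q_1$, the feature $A$ is uniform and independent of the rest, whose law is a free parameter. Under $Q_2$ the same holds for $B$. Call the resulting law $P$, and put $P^J=P_{t_J}$. Then $A\perp B\mid Y,R,\mathbf W_J$ holds under $P^J$.

Let $G_J$ be the complete DAG in the order $Y,R,\mathbf W_J,A,B,\mathbf W_{J^c}$, with the edge $A\to B$ deleted. The statement just given is its only d-separation between two nodes, so $P^J$ is Markov to $G_J$.

We show that every other statement $L\perp M\mid\mathbf Z$ has a minor under $P^J$ that is a non-zero polynomial in $(\omega,Q_1,Q_2)$. The transformation (2) is an affine bijection on the parameters $Q_1,Q_2$. So it is enough to give values of $\omega$ and of the transformed $Q_1,Q_2$ at which the statement fails. Below, all unmentioned variables are uniform and independent.

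- If $A,R\notin\{L,M\}$, take $\omega_1=1$ and $L=M$ under $Q_1$.
- If $L=R$ and $M\ne A$, take $\omega_1=\omega_2=1/2$ and bias $M$ under $Q_1$.
- The same two choices, with $Q_2$ in place of $Q_1$, cover all pairs that omit $B$.
- If $\{L,M\}=\{A,B\}$ and $R\notin\mathbf Z$, take $\omega_1=\omega_2=1/2$, and bias $B$ under $Q_1$ and $A$ under $Q_2$. Then $\mathbb E[AB]=0\ne\mathbb E[A]\,\mathbb E[B]$, and $(A,B)$ is independent of $\mathbf Z$.
- If $\{L,M\}=\{A,B\}$ and $R\in\mathbf Z$, take $\omega_0=1$. By (7), the statement fails unless $\mathbf Z=\{Y,R\}\cup\mathbf W_J$.

Finitely many non-zero polynomials are simultaneously non-zero on a dense set. Choose such parameters close to the point where $\omega$ is uniform and where, under $Q_1$ and $Q_2$, the features are uniform and independent of $Y$, which has prior $\pi$. Then every $P^J$ is strictly positive and faithful to $G_J$. For small $\zeta$, all their priors lie in $\mathcal I$. With rates $c/t_J$, for any $c\in(0,1]$, they generate the same observed law.

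**The edges at $Y$.** If $i\in J$, moving $W_i$ before $Y$ in the order gives an equivalent DAG, so $Y\to W_i$ is not compelled. If $i\notin J$, then $A\to W_i\leftarrow B$ is a v-structure. An equivalent DAG containing $W_i\to Y$ would, by acyclicity, contain the new v-structure $A\to Y\leftarrow B$. Hence $Y\to W_i$ is compelled. ∎
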